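\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Bayesian shrinkage for a sparse mean and its functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The posterior draws that estimate a high-dimensional parameter are routinely plugged into functionals of it. We ask how far this can be justified in the normal means model with $n$ observations and at most $q=n^{\gamma}$ non-zero means, $1/2<\gamma<1$. Standard shrinkage priors fail by a power of $n$. For the sum of the means, this holds for every sign-symmetric prior whose posterior has squared radius $o(n)$. For the norm, it holds for the Dirichlet--Laplace prior, and for the horseshoe under every prior on its global scale. Given any $m$ unit vectors $u_k$, we then construct a conditionally Gaussian prior, not depending on $q$, whose posterior contracts at the minimax rate $\sqrt{q\log n}$ for $\theta$, at the minimax rate $n^{1/4}$ for $\norm{\theta}$, and at the rate $\sqrt{\ell}$ for each $\ip{u_k}{\theta}$, where $\ell=\log(e+m/\sqrt n)$. For worst-case directions and $\ell=o(q^2/n)$, no prior attaining the first two rates improves the third. If the norm is not required and $q$ is known, the optimal worst-case error for the linear functionals is $\sqrt{2\log\{m/(q\log n)\}}$, including the constant, provided the logarithm diverges and is $o(q^2/n)$.

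\section{Introduction}

The main argument for computing a posterior distribution in a high-dimensional problem, instead of a penalized estimate, is that it answers many questions at once. Draws of a vector $\theta$ yield draws of its total, its norm, and any contrast of scientific interest. Bhattacharya, Pati, Pillai and Dunson \cite{BPPD12} motivated their study of shrinkage priors in these terms, asking for inference on functionals as well as on the parameter itself. They showed that the Bayesian lasso posterior is sub-optimal for sparse vectors and introduced the Dirichlet--Laplace prior; see also \cite{BPPD15,BDPP16}.

The part of this program that concerns the whole vector is well developed. Minimax posterior contraction is known for point mass mixtures \cite{CV12}, for the horseshoe \cite{CPS10,PKV14}, and for large classes of Gaussian scale mixtures \cite{PSS16}. Much less is known about functionals. Stein \cite{St59} observed that a flat prior gives badly misleading inference on $\norm{\theta}^2$, and global-local priors have been proposed as a default remedy for such problems \cite{BDPW16}. The frequentist benchmarks under sparsity were found by Collier, Comminges and Tsybakov \cite{CCT17}. Once there are many more than $\sqrt n$ signals, the sum and the norm can be estimated far more accurately than the vector, by estimators that do not shrink at all. It is therefore not clear that one posterior can do both jobs. This is a Bayesian version of the plug-in problem of Bickel and Ritov \cite{BR03}. It concerns contraction in losses other than the natural metric of the model \cite{HRS15}, which a recent survey lists as a major open challenge \cite[Section 6.4]{M26}.

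For a single functional, one can modify the prior in a least favorable direction. This was done for one coordinate in sparse regression by Yang \cite{Y19} and for a mean response by Ray and van der Vaart \cite{RV20}. The role of shifts of the prior in such results is explained by Castillo and Rousseau \cite{CR15}. These are the closest precedents for our construction, but two difficulties lie outside them. First, each added direction admits noise into $\theta$, so the number of functionals matters. Second, the bias of $\norm{\theta}^2$ under shrinkage contains the squared norm of all undetected signals. This is a second-order term, and it can exceed the target rate by a power of $n$.

We resolve both difficulties for normal means with $n^{\gamma}$ signals, $1/2<\gamma<1$. Section 3 shows that the usual priors are polynomially sub-optimal for the sum and the norm. It also gives a lower bound, valid for all priors, on the error incurred in serving $m$ linear functionals. Section 4 gives an explicit prior that is minimax for the vector and its norm and matches that lower bound in rate, throughout the range of $m$ where the bound holds. The norm is handled by a hyperparameter which acts on the prior variances by $\psi\mapsto e^{2t}\psi+(e^{2t}-1)/2$, in place of the usual $\psi\mapsto\tau\psi$. To our knowledge, no prior has previously been shown to be minimax for a sparse vector, its sum and its norm in this regime.

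\section{Preliminaries}

We observe
\begin{equation}\label{eq:model}
y=\theta_0+z,\qquad z\sim \mathrm N_n(0,\mathrm I_n),
\end{equation}
where $n\ge16$ and $\theta_0$ lies in the set $l_0[q;n]$ of vectors with at most $q=q_n\ge1$ non-zero entries. The size of these entries is unrestricted. We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the Euclidean and $\ell_1$ norms, and $L(\theta)=\sum_j\theta_j$. The centered Gaussian density with covariance $v\mathrm I$ is $\phi_v$, and $\phi=\phi_1$. The law $\mathrm{DE}(b)$ has density $e^{-|x|/b}/(2b)$.

Priors $\Pi$ may depend on $n$. We let $\bbP_{\theta_0}$ be the joint law of $y$ and a posterior draw $\theta$, including any latent variables, so that $\bbP_{\theta_0}(\theta\in B)=\bbE_{\theta_0}\Pi(B\mid y)$. The notation $X_n=O_P(b_n)$ is uniform: it means that $\sup\bbP_{\theta_0}(|X_n|>K_nb_n)\to0$ whenever $K_n\to\infty$. The supremum runs over $\theta_0\in l_0[q;n]$ and, where they appear, over the directions $u_1,\dots,u_m$ and the index $k$. The bound $b_n$ may depend on $\theta_0$.

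For $q=\lfloor n^\gamma\rfloor$, the minimax rates on $l_0[q;n]$ are as follows \cite{DJHS92,CCT17}.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\theta$ & $L(\theta)$ & $\norm{\theta}$\\
\hline
$0<\gamma<1/2$ & $\sqrt{q\log n}$ & $q\sqrt{\log n}$ & $\sqrt{q\log n}$\\
$1/2<\gamma<1$ & $\sqrt{q\log n}$ & $\sqrt n$ & $n^{1/4}$\\
\hline
\end{tabular}
\end{center}

\section{Functionals under shrinkage priors}

\subsection{Motivation}

When $\gamma<1/2$, optimal contraction in the $\ell_1$ and Euclidean norms gives the optimal rates for both functionals by the triangle inequality; see Remark \ref{rem:sparse}. When $\gamma>1/2$, signals that are individually undetectable contribute detectably to the sum and the norm. A good posterior must account for these signals without locating them. Throughout this section, $q=\lfloor n^{\gamma}\rfloor$ with $\gamma\in(1/2,1)$ fixed.

\subsection{The sum under sign-symmetric priors}

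Call a prior \emph{sign-symmetric} if it is invariant under changing the sign of any one coordinate. Every prior of the form $\theta\mid\psi\sim\mathrm N_n(0,\mathrm{diag}(\psi))$ is sign-symmetric, whatever the joint law of the scales. So is every point mass mixture with a sign-symmetric slab.

\begin{theorem}\label{thm:sum}
Let $\Pi$ be sign-symmetric. Suppose that $\sup_{\theta_0\in l_0[q;n]}\bbP_{\theta_0}(\norm{\theta-\theta_0}>r_n)\to0$ for a sequence with $q\le r_n^2=o(n)$. Then there are $\theta_0\in l_0[q;n]$ such that
\[
L(\theta_0)\ge\frac q6\sqrt{\log(n/r_n^2)}\qquad\text{and}\qquad \frac{L(\theta)}{L(\theta_0)}\to0\quad\text{in }\bbP_{\theta_0}\text{-probability}.
\]
\end{theorem}

At these vectors $L(y)/L(\theta_0)\to1$ in probability. The posterior thus misses almost all of a quantity which the raw sum of the data estimates with vanishing relative error.

\subsection{The norm under global-local priors}

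Sign symmetry is no obstacle for the norm, as Section 4 will show. The usual hierarchical priors fail for a different reason. Call a symmetric density $\cK$ a \emph{regular polynomial kernel} if it is positive and non-increasing on $(0,\infty)$ and, for some $\alpha>0$,
\[
\lim_{x\to\infty}\frac{\log\cK(x)}{\log x}=-(1+\alpha),\qquad \liminf_{x\downarrow0}\frac{x\cK(x)}{\int_0^x\cK}>0 .
\]
The second condition allows bounded kernels and logarithmic or power poles. The horseshoe, Student and generalized double Pareto kernels are examples.

\begin{theorem}\label{thm:norm}
Suppose that $\Pi$ has one of the following forms.
\begin{enumerate}
\item[(a)] The $\theta_j$ are i.i.d.\ from a symmetric law, which may depend on $n$.
\item[(b)] Given $\tau>0$, the $\theta_j/\tau$ are i.i.d.\ from a fixed regular polynomial kernel $\cK$.
\item[(c)] Given $\tau\in[0,1]$, the $\theta_j$ are i.i.d.\ from $(1-\tau)\delta_0+\tau\cK$, for a fixed symmetric density with $\cK(x)\ge ce^{-C|x|}$ for some $c,C>0$.
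\end{enumerate}
In (b) and (c) the prior on $\tau$ is arbitrary and may depend on $n$. Then, for every $\nu<\gamma/2$,
\[
\liminf_{n\to\infty}\ \sup_{\theta_0\in l_0[q;n]}\bbP_{\theta_0}\big(\big|\norm{\theta}-\norm{\theta_0}\big|>n^{\nu}\big)>0 .
\]
\end{theorem}

Case (a) includes the Dirichlet--Laplace prior $\mathrm{DL}_a$ with the $\mathrm{gamma}(na,1/2)$ global scale of \cite{BPPD12}, because its local scales are then independent gamma variables. Since $\gamma/2>1/4$, all of these priors miss the minimax rate by a power of $n$. In (b) and (c), a $\tau$ sensitive enough to register many weak signals overreacts to a few strong ones.

\subsection{A lower bound for all priors}

Abandoning symmetry allows a posterior to serve many linear functionals, but at a price.

\begin{theorem}\label{thm:lower}
Let $\sqrt n\le\rho^2\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Suppose that $\ell=\log(e+m/\rho^2)$ satisfies $\ell\to\infty$ and $\ell=o(q^2/n)$. There are $u_1,\dots,u_m\in\{\pm n^{-1/2}\}^n$, depending only on $m$ and $n$, with the following property. For every $\delta\in(0,1)$ and every sequence of priors, there are $k\le m$ and $\theta_0\in l_0[q;n]$ such that
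\[
\bbP_{\theta_0}\Big(\norm{\theta}\le\norm{\theta_0}+\rho\ \text{ and }\ |\ip{u_k}{\theta-\theta_0}|\le(1-\delta)\sqrt{2\ell}\Big)\to0 .
\]
\end{theorem}

The first inequality in the event follows from accuracy $\rho$ for either $\theta$ or $\norm{\theta}$. The theorem concerns one functional at a time, so the factor $\sqrt{\ell}$ is not a multiplicity correction. Indeed, the flat prior has error $O_P(1)$ in every direction. The factor is the cost of shrinking.

\section{A prior for the vector and its functionals}

Let $u_1,\dots,u_m$ be arbitrary unit vectors, $m\ge0$, and let $U$ be the matrix with these columns. Fix $\rho\ge1$, $A>1$ and $\lambda\ge1$, and put
\[
\ell=\log(e+m/\rho^2),\qquad \sigma_t^2=(e^{2t}+1)/2 .
\]
Let $g$ be the Student density proportional to $(1+x^2)^{-3}$. Let $g_t(x)=e^{-t}g(e^{-t}x)$, and let $f_t$ be the density of $\mathrm{DE}(e^t/\lambda)$. The prior $\Pi(\rho,A,\lambda)$ is
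\begin{equation}\label{eq:prior}
\begin{gathered}
t\sim\mathrm{Unif}(0,1),\qquad
\beta_j\mid t\sim\frac{\delta_0+n^{-A}g_t}{1+n^{-A}},\qquad
\mu_k\mid t\sim\frac{\delta_0+e^{-A\ell}f_t}{1+e^{-A\ell}},\\
\eta=\beta+U\mu,\qquad \theta=\eta+(\sigma_t^2-1)^{1/2}\xi,\qquad \xi\sim\mathrm N_n(0,\mathrm I_n),
\end{gathered}
\end{equation}
with all $\beta_j$, $\mu_k$ and $\xi$ independent given $t$. This is an absolutely continuous mixture of centered Gaussians. For $m=0$ it takes the form
\[
\theta_j\mid\psi,t\sim\mathrm N\big(0,\ e^{2t}\psi_j+(e^{2t}-1)/2\big)
\]
with i.i.d.\ local scales $\psi_j$, and is sign-symmetric. Our main result is the following.

\begin{theorem}\label{thm:main}
Take $\rho^2=\sqrt n$, $A=400$ and $\lambda=60\sqrt\ell$ in \eqref{eq:prior}, with any $m=m_n$. If $q\log n=o(n)$, then
\begin{align}
\norm{\theta-\theta_0}^2&=O_P(q\log n+\sqrt n),\label{eq:vec}\\
\norm{\theta}^2-\norm{\theta_0}^2&=O_P(\sqrt n+\norm{\theta_0}),\label{eq:quad}\\
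\ip{u_k}{\theta-\theta_0}&=O_P\Big(\sqrt{\log(e+m/\sqrt n)}\Big).\label{eq:lin}
\end{align}
In particular, $\norm{\theta}-\norm{\theta_0}=O_P(n^{1/4})$.
\end{theorem}

The prior does not involve $q$. For every $\gamma\in(1/2,1)$ it is minimax for $\theta$ and for $\norm{\theta}$. If $m=O(\sqrt n)$ and the $\sqrt n\,u_k$ are sign vectors, it is also minimax for each of the corresponding signed sums, such as $L(\theta)$. For larger $m$, apply Theorem \ref{thm:lower} with $\rho^2/\sqrt n$ diverging slowly. As long as $\ell=o(q^2/n)$, it shows that no prior with the minimax rate for the norm improves the order in \eqref{eq:lin} for worst-case directions.

If the norm is not required, other hyperparameters give the exact constant.

\begin{theorem}\label{thm:sharp}
Fix $A>1$ and take $\lambda=1$ in \eqref{eq:prior}. Suppose that $\rho^2\ge\sqrt n$, $q\log n+\rho^2=o(n)$ and $\ell\to\infty$. Then
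\[
\norm{\theta-\theta_0}^2=O_P(q\log n+\rho^2),\qquad |\ip{u_k}{\theta-\theta_0}|\le\sqrt{2A\ell}+O_P(1).
\]
\end{theorem}

Take $q=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$, and $\rho^2=q\log n$. Suppose that $\ell\to\infty$ and $\ell=o(q^2/n)$. By Theorems \ref{thm:lower} and \ref{thm:sharp}, a prior with the minimax rate for $\theta$ can guarantee error $c\sqrt\ell$ in each of $m$ arbitrary directions if $c>\sqrt2$, and cannot if $c<\sqrt2$.

\begin{remark}\label{rem:sparse}
For $\gamma<1/2$ neither modification is needed. Take $m=0$ and $A=400$, and fix $t=0$. Lemma \ref{lem:contract} below, with $\rho^2=\log n$, shows that $\norm{\theta-\theta_0}^2=O_P(q\log n)$ and that $\theta$ has $O_P(q)$ non-zero entries. The three rates in the first row of the table follow.
\end{remark}

These are results on contraction, and we make no claim about the coverage of credible intervals. The numerical constants in Theorem \ref{thm:main} were chosen to keep the proof short.

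\subsection{Two bounds that hold for every data set}

The construction ties the posterior of each functional to its unbiased estimator. The first bound needs no condition on the angles between the $u_k$.

\begin{proposition}\label{prop:lin}
Under \eqref{eq:prior}, for all $y\in\bbR^n$, $k\le m$ and $x\ge0$,
\[
\Pi\big(|\ip{u_k}{y-\theta}|>\sqrt{2A\ell}+2\lambda+1+x\ \big|\ y\big)\le4e^{-x^2/2}.
\]
\end{proposition}

\begin{proof}
Condition on $t,\beta,\xi$ and $(\mu_i)_{i\ne k}$. Put $w=\ip{u_k}{y-\theta}$, so that $X=w+\mu_k$ is fixed. The conditional law of $w$ is proportional to
\[
\phi(X)\delta_X+e^{-A\ell}f_t(X-w)\phi(w)\,dw .
\]
Since $\log f_t$ is $\lambda$-Lipschitz, the normalized continuous part lies between $\mathrm N(-\lambda,1)$ and $\mathrm N(\lambda,1)$ in likelihood ratio order. It therefore gives mass at most $e^{-x^2/2}$ to $\{|w|>\lambda+x\}$. By Jensen's inequality, $\int f_t(X-w)\phi(w)\,dw\ge e^{-\lambda|X|-\lambda}/6$. Hence the atom has probability at most
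\[
3\exp\{A\ell-(|X|-\lambda)^2/2+\lambda^2/2+\lambda\}.
\]
This is at most $3e^{-x^2/2}$ when $|X|>\sqrt{2A\ell}+2\lambda+1+x$.
\end{proof}

The second bound explains the form of $\sigma_t$. It applies to \eqref{eq:prior} with $\theta^\circ=e^{-t}\eta$.

\begin{proposition}\label{prop:quad}
Let $\Pi$ be the law of $e^t\theta^\circ+(\sigma_t^2-1)^{1/2}\xi$, where $t\sim\mathrm{Unif}(0,1)$, $\xi\sim\mathrm N_n(0,\mathrm I_n)$ and $\theta^\circ$ are independent, and the law of $\theta^\circ$ is arbitrary. Put $\widehat Q=\norm{y}^2-n$ and $V=(n+4\norm{y}^2)^{1/2}$. For all $y$ and $x\ge0$,
\begin{align*}
\Pi\big(\norm{\theta}^2<\widehat Q-xV,\ t\le1-2/V\ \big|\ y\big)&\le e^{1-x},\\
\Pi\big(\norm{\theta}^2>\widehat Q+xV,\ t\ge4/V\ \big|\ y\big)&\le e^{1-x}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\Pi_t$ be the prior given $t$, and let $p_t(y)=\bbE\,\phi_{\sigma_t^2}(y-e^t\theta^\circ)$ be the marginal density given $t$. For $|\zeta|\le1/4$ write $\kappa=1+2\zeta=e^s$. Completing the square gives
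\[
e^{-\zeta\norm{\theta}^2}\phi(y-\theta)=\kappa^{n/2}e^{-\zeta\norm{y}^2/\kappa}\phi_\kappa(y-\kappa\theta).
\]
Moreover $\int\phi_\kappa(y-\kappa\theta)\,d\Pi_t=\bbE\,\phi_v(y-e^{t+s}\theta^\circ)$, where $v=\kappa^2(\sigma_t^2-1)+\kappa\ge\kappa$. The choice of $\sigma_t$ makes $v$ and $\sigma_{t+s}^2$ agree to first order:
\[
\sigma_{t+s}^2-v=(\kappa-1)^2/2 .
\]
Hence $\phi_v\le(\sigma_{t+s}^2/v)^{n/2}\phi_{\sigma_{t+s}^2}$ pointwise, and $\kappa\sigma_{t+s}^2/v\le1+2\zeta+2\zeta^2$. Since $\kappa\ge1/2$,
\[
\int e^{-\zeta(\norm{\theta}^2-\widehat Q)}\phi(y-\theta)\,d\Pi_t\le e^{n\zeta^2+2\zeta^2\norm{y}^2/\kappa}p_{t+s}(y)\le e^{\zeta^2V^2}p_{t+s}(y).
\]
Integrate over those $t\in[0,1]$ with $t+s\in[0,1]$, and divide by $\int_0^1p_t(y)\,dt$. Now take $\zeta=\pm1/V$ and apply Markov's inequality. As $V\ge4$, the two values of $s$ lie in $[0,2/V]$ and $[-4/V,0]$.
\end{proof}

Proposition \ref{prop:quad} says nothing about overestimation when $t$ is near zero, because a prior variance cannot be negative. The slabs in \eqref{eq:prior} are chosen to exclude this case: they shrink $\norm{\eta}^2$ by enough to offset the fit to the noise.

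\subsection{Structure of the posterior}

Let $S$ and $J$ be the supports of $\beta$ and $\mu$. For the model $M=(S,J)$, put $\Delta(M)=|S|\log n+|J|\ell$. After integrating out $\xi$, the posterior density of $(t,M,\beta_S,\mu_J)$ is proportional to
\begin{equation}\label{eq:post}
e^{-A\Delta(M)}\,\phi_{\sigma_t^2}(y-\eta)\prod_{j\in S}g_t(\beta_j)\prod_{k\in J}f_t(\mu_k).
\end{equation}
A Gibbs sampler for \eqref{eq:post} needs only one-dimensional updates; we do not study its mixing. A posterior draw of $\theta$ is then
\begin{equation}\label{eq:draw}
\theta=\eta+\omega(y-\eta)+\sqrt\omega\,\xi',\qquad \omega=1-\sigma_t^{-2}=\tanh t\le t,
\end{equation}
with $\xi'$ an independent standard normal vector. We will use that $1+t\le\sigma_t^2\le5$ on $[0,1]$.

\section{Proofs of the lower bounds in Section 3}

Theorems \ref{thm:sum} and \ref{thm:lower} use sparse mixtures as in \cite{CCT17}. The changes of measure are in the spirit of constrained risk inequalities \cite{BL96,DS23}.

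\subsection{Proof of Theorem \ref{thm:sum}}

Put $p=q/(2n)$ and $b^2=\frac12\log(n/r_n^2)$, so that $b\to\infty$. Draw $\theta_0=bB$, where $B$ has i.i.d.\ Bernoulli$(p)$ entries. Then draw $y$ from \eqref{eq:model} and $\theta$ from $\Pi(\cdot\mid y)$. The event
\[
G=\{q/4\le\norm{B}_1\le q,\ \norm{\theta-\theta_0}\le r_n\}
\]
has probability tending to one. On $G$ we have $\norm{\theta}\le r_n+b\sqrt q\le2br_n$ for large $n$.

Let $\pi_j=\bbP(B_j=1\mid y)\le2pe^{by_j-b^2/2}$. Then $\bbE\pi_j^2=\bbE B_j\pi_j\le2p^2e^{b^2}$. Since $B$ and $\theta$ are independent given $y$, the Cauchy--Schwarz inequality yields
\[
\bbE\Big[1_G\sum_jB_j|\theta_j|\Big]\le2br_n\,\bbE\norm{\pi}\le\sqrt2\,bq\,(r_n^2/n)^{1/4}=o(bq).
\]
Now condition on $B$. If $B_j=0$, changing the signs of both $y_j$ and $\theta_j$ preserves the joint law and the event $G$. The cross terms therefore vanish in
\[
\bbE\Big[1_G\Big\{\sum_j(1-B_j)\theta_j\Big\}^2\Big]\le r_n^2=o(b^2q^2).
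\]
It follows that $\bbE\min\{1,|L(\theta)|/(bq)\}\to0$. The same holds conditionally on some sequence of values of $B$ with $q/4\le\norm{B}_1\le q$. For these values, $L(\theta_0)\ge bq/4$. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

Suppose that the supremum tends to zero along a subsequence, and work along it. Let $\theta^{(1)}$ have its first $q$ entries equal to one and the rest zero.

\medskip\noindent\textbf{Case (a).} Put $X_j=\min(\theta_j^2n^{-2\nu},1)$. Under $\bbP_0$ these variables are i.i.d., and their sum is at most one with probability at least $1/2$. Hence
\[
(1-\bbE_0X_1/2)^n\ge\bbE_0e^{-\sum_jX_j}\ge1/(2e),
\]
so $\bbE_0X_1\le4/n$. The likelihood ratio of $\mathrm N(1,1)$ to $\mathrm N(0,1)$ is at most $n^{o(1)}$ on $(-\infty,3\sqrt{\log n}]$. Thus $\bbE_{\theta^{(1)}}X_j\le n^{-1+o(1)}$ for $j\le q$, and $\sum_{j\le q}X_j\to0$ in probability. The other coordinates have the same law as under $\bbP_0$. So $\norm{\theta}\le\sqrt2\,n^\nu$ with $\bbP_{\theta^{(1)}}$-probability tending to one. This is a contradiction, since $\norm{\theta^{(1)}}=\sqrt q$.

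\medskip\noindent\textbf{Cases (b) and (c).} Let $F_\tau$ be the prior law of $\theta_j$ given $\tau$, and define
\[
w(\tau)=\int\min(u^2,1)\,dF_\tau(u),\qquad \Lambda_\tau(x)=\int\cosh(ux)e^{-u^2/2}\,dF_\tau(u).
\]
The marginal density of $y_j$ given $\tau$ is $\phi\Lambda_\tau$. Put $H(x)=(1+x^2)e^{x^2/2}$. Both $|\cosh(ux)e^{-u^2/2}-1|$ and $u^2\cosh(ux)e^{-u^2/2}$ are at most $C\min(u^2,1)H(x)$, and $\Lambda_\tau\ge1-w(\tau)$. So, when $w(\tau)\le1/2$,
\begin{equation}\label{eq:H}
|\log\Lambda_\tau(x)|+\bbE(\theta_j^2\mid y_j=x,\tau)\le Cw(\tau)H(x).
\end{equation}
In the other direction, define
\[
w_-(\tau)=\inf_{|x|\le1}\bbE\{\min(\theta_j^2,1)\mid y_j=x,\tau\}\ \ge\ e^{-1}\int_{|u|\le1}u^2\,dF_\tau(u).
\]
Put $v=\tau^{\min(\alpha,2)}$ in case (b) and $v=\tau$ in case (c). As $v\to0$, the assumptions on $\cK$ give $w\le v^{1+o(1)}$ and $w_-\ge v^{1+o(1)}$. Also, $w_-$ is bounded away from zero when $v$ is. For $\tau\le1$ this follows from the last display. For $\tau\ge1$ in case (b), regularity gives $F_\tau([1,2])\ge\cK(2/\tau)/\tau\ge cF_\tau([0,2])$, while monotonicity gives $\Lambda_\tau(x)\le CF_\tau([0,2])$ for $|x|\le1$.

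Fix $\delta>0$ with $4\delta<1-\gamma$ and $2\nu<\gamma-3\delta$. Let $\theta^{(2)}$ have its first $k=\lfloor n^{\gamma-3\delta}\rfloor$ entries equal to $b=C_1\sqrt{\log n}$ and the rest zero, where $C_1$ is a large constant. Couple the data by $y^{(i)}=\theta^{(i)}+z$. With probability tending to one, $\max_j|z_j|\le2\sqrt{\log n}$, each $y^{(i)}$ has at least $n/2$ entries in $[-1,1]$, and
\[
\sum_{j\le n}H(y_j^{(1)})\le n^{1+o(1)},\qquad\sum_{j\le q}\{H(z_j)+H(z_j+1)\}\le qn^{o(1)}.
\]
The last two bounds follow from Markov's inequality after truncating at $|z_j|\le2\sqrt{\log n}$. We work on this event.

Given $(y,\tau)$, the coordinates of $\theta$ are independent. By Chebyshev's inequality, $\norm{\theta}^2\ge nw_-/4$ with conditional probability at least $1-8/(nw_-)$. By \eqref{eq:H}, $\bbE(\norm{\theta}^2\mid y^{(1)},\tau)\le wn^{1+o(1)}$ when $w\le1/2$. Now $\norm{\theta^{(1)}}^2=q$ and $\norm{\theta^{(2)}}^2=n^{\gamma-3\delta+o(1)}$. The assumed accuracy therefore forces
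\begin{equation}\label{eq:forced}
\Pi(I_1\mid y^{(1)})\to1\quad\text{and}\quad\Pi(I_2\mid y^{(2)})\to1
\end{equation}
in probability, for the disjoint sets
\[
I_1=\{\tau:n^{\gamma-1-\delta}\le v\le n^{\gamma-1+\delta}\},\qquad I_2=\{\tau:v\le n^{\gamma-1-2\delta}\}.
\]

We claim that, for large $n$,
\begin{equation}\label{eq:ratio}
\Lambda_{\tau_1}(x)\ge e\,\Lambda_{\tau_2}(x)\qquad\text{for all }\tau_1\in I_1,\ \tau_2\in I_2,\ x\in[b/2,2b].
\end{equation}
In case (b), uniformly over such $x$ and $\tau\in I_1\cup I_2$,
\[
\tau^{\alpha+o(1)}\le\phi(x)\Lambda_\tau(x)\le\phi(x/2)+\tau^{\alpha+o(1)}.
\]
In case (c), $\phi\Lambda_\tau=(1-\tau)\phi+\tau\,\cK*\phi$ with $\cK*\phi(x)\ge n^{-o(1)}$. In both cases $\tau_2\le\tau_1n^{-\delta/2}$, and $\tau_1$ is at least a fixed negative power of $n$. Since $\phi(x/2)\le n^{-C_1^2/32}$, a large $C_1$ gives \eqref{eq:ratio}.

The posterior of $\tau$ given $y^{(2)}$ is proportional to its posterior given $y^{(1)}$ multiplied by
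\[
D(\tau)=\prod_{j\le q}\Lambda_\tau(y_j^{(2)})/\Lambda_\tau(y_j^{(1)}).
\]
By \eqref{eq:H} and \eqref{eq:ratio}, for $\tau_1\in I_1$, $\tau_2\in I_2$ and large $n$,
\[
\log D(\tau_1)-\log D(\tau_2)\ge k-n^{2\gamma-1+\delta+o(1)}>0 .
\]
Hence $\Pi(I_1\mid y^{(2)})\,\Pi(I_2\mid y^{(1)})\ge\Pi(I_1\mid y^{(1)})\,\Pi(I_2\mid y^{(2)})$. By \eqref{eq:forced}, the left side tends to zero and the right side to one, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Draw the $u_k$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For a set $I$ of $N$ indices, $\sum_{k\in I}u_k$ has independent sub-Gaussian coordinates with variance proxy $N/n$. Thus $\bbE\exp\{n\norm{\sum_{k\in I}u_k}^2/(4N)\}\le2^{n/2}$, and the inequality
\begin{equation}\label{eq:spread}
\Big\lVert\sum_{k\in I}u_k\Big\rVert^2\le N\Big(2+\frac{8N\log m}{n}\Big)
\end{equation}
fails with probability at most $m^{-2N}$. By a union bound we can fix directions satisfying \eqref{eq:spread} for every $I$.

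Put $d=\delta/3$, $x=(1-d)\sqrt{2\ell}$, $p=q/(2n)$ and $b=x/(p\sqrt n)$. Then $b\to0$, because $\ell=o(q^2/n)$. Let $\overline\bbP_k$ be the mixture of the laws $\bbP_{\theta_0}$ over $\theta_{0j}=b\sqrt n\,u_{kj}B_j$, where the $B_j$ are i.i.d.\ Bernoulli$(p)$. With probability tending to one,
\[
\theta_0\in l_0[q;n],\qquad\norm{\theta_0}\le b\sqrt q,\qquad\ip{u_k}{\theta_0}=(1+o(1))x .
\]
For such $\theta_0$ and large $n$, the event in the theorem implies
\[
E_k=\{\norm{\theta}\le r,\ \ip{u_k}{\theta}\ge\delta\sqrt\ell/2\},\qquad r=\rho+b\sqrt q .
\]
It suffices to find $k$ with $\overline\bbP_k(E_k)\to0$.

If $N\ge1$ of the events $E_k$ occur together, then \eqref{eq:spread} and the Cauchy--Schwarz inequality give
\[
N\delta^2\ell/4\le r^2\{2+8N(\log m)/n\}.
\]
Here $r^2\le n^{1-c}$ for some $c>0$, and $\log m\le\ell+\log n$. So $N\le16r^2/(\delta^2\ell)$ for large $n$. Since $b^2q=4x^2n/q\le8\ell\rho^2$, we obtain $N\le C\rho^2/\delta^2$. Taking expectations under $\bbP_0$, some $k$ satisfies $\bbP_0(E_k)\le e^{-\ell+O(1)}$.

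The likelihood ratio $\Lambda=d\overline\bbP_k/d\bbP_0$ depends only on $y$. Under $\bbP_0$ it is a product of $n$ independent factors $1+X_j$, with $X_j\ge-p$, $\bbE X_j=0$ and $\bbE X_j^2=p^2(e^{b^2}-1)$. By Taylor's theorem,
\[
\log\bbE_0\Lambda^{1+d}\le\frac{d(1+d)}{2(1-p)}\,np^2(e^{b^2}-1)=d(1+d)\{(1-d)^2+o(1)\}\ell .
\]
H\"older's inequality now gives
\[
\log\overline\bbP_k(E_k)\le d\,\ell\,\{(1-d)^2-(1+d)^{-1}+o(1)\},
\]
which tends to $-\infty$. \qed

\section{Proofs of the upper bounds in Section 4}

Write $h=\eta-\theta_0$ and
\[
R^2=q\log n+\rho^2,\qquad W=\norm{h}^2+\Delta(M)+\lambda\norm{\mu}_1 .
\]
Let $P_M$ be the orthogonal projection onto the span of $\theta_0$, the coordinate vectors indexed by $S$, and $(u_k)_{k\in J}$. Then $\ip zh=\ip{P_Mz}{h}$. The derivative in $t$ of the log slab densities in \eqref{eq:post} is
\begin{equation}\label{eq:N}
N=\sum_{j\in S}\Big(\frac{6\beta_j^2}{e^{2t}+\beta_j^2}-1\Big)+\sum_{k\in J}\big(\lambda e^{-t}|\mu_k|-1\big),\qquad |N|\le5W.
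\end{equation}

We use three lemmas, proved in the Appendix. The first is a posterior version of the model selection argument of Birg\'e and Massart \cite{BM01}.

\begin{lemma}\label{lem:contract}
Suppose that $a\in(0,1)$ and $A_0<A$ satisfy
\begin{equation}\label{eq:cond}
(a^2A_0-1)\min(\ell,\log n)\ge\tfrac12\log\{1/(1-a)\}.
\end{equation}
There are $c,C>0$, depending only on $(a,A_0,A)$, such that for every $\theta_0\in l_0[q;n]$ the following hold with probability at least $1-e^{-\rho^2}$:
\[
\norm{P_Mz}^2\le C\{\Delta(M)+\rho^2\}\ \text{ for all }M,\qquad\sup_{0\le t\le1}\bbE(e^{cW}\mid y,t)\le e^{CR^2}.
\]
\end{lemma}

The other two lemmas assume the hyperparameters of Theorem \ref{thm:main}. Define the sets of small active coefficients by
\[
S_0=\{j\in S:|\beta_j|\le12\sqrt{\log n}\},\qquad J_0=\{k\in J:|\mu_k|\le\sqrt\ell\}.
\]

\begin{lemma}\label{lem:small}
For every $y$, $\bbE(|S_0|\mid y)\le1/n$ and $\bbE(\ell|J_0|\mid y)\le\sqrt n$.
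\end{lemma}

\begin{lemma}\label{lem:overfit}
For every $\theta_0$, with probability at least $1-e^{1-\sqrt n}$, all $(\beta,\mu)$ with $S_0=\emptyset$ satisfy
\[
2\ip zh-\norm{h}^2\le4|S|+29\ell|J|+8\norm{\mu}_1+20\sqrt n .
\]
\end{lemma}

The point of Lemma \ref{lem:overfit} is that $|S|$ carries no factor $\log n$. This is what allows a slab with fixed polynomial tails to offset the fit to the noise.

\subsection{Proof of Theorem \ref{thm:sharp} and of \eqref{eq:vec} and \eqref{eq:lin}}

The statements on linear functionals follow from Proposition \ref{prop:lin}, because $\ip{u_k}{y-\theta_0}$ is standard normal.

In Theorem \ref{thm:main}, condition \eqref{eq:cond} holds with $a=1/2$ and $A_0=6$. In Theorem \ref{thm:sharp}, take $A_0=(1+A)/2$ and $a<1$ with $a^2A_0>1$. Then \eqref{eq:cond} holds for large $n$, since $\ell\to\infty$. In both cases Lemma \ref{lem:contract} gives $W=O_P(R^2)$.

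It remains to control the noise added through $t$. Condition on $(y,\beta,\mu)$, which fixes $W$. By \eqref{eq:post}, the log conditional density of $t$ has derivative
\[
\frac{\norm{y-\eta}^2-n\sigma_t^2}{2\cosh^2t}+N .
\]
We have $\norm{y-\eta}^2\le\norm{z}^2+\norm{P_Mz}^2+2\norm{h}^2$, and $2\le2\cosh^2t\le5$. On the event of Lemma \ref{lem:contract}, the derivative is therefore at most $X-nt/5$, where
\[
X=\big|\norm{z}^2-n\big|+C(W+\rho^2).
\]
For $t\ge10X/n$ it is at most $-nt/10$. Comparing the density at $t+x$ with the density at $t$ gives
\[
\Pi(t>10X/n+x\mid y,\beta,\mu)\le e^{-nx^2/20},\qquad x\ge0 .
\]
Since $R^2\ge\sqrt n$, we conclude that
\begin{equation}\label{eq:t}
nt=O_P(R^2).
\end{equation}
Finally, \eqref{eq:draw} gives $\norm{\theta-\theta_0}\le\norm{h}+t\norm{z}+\sqrt t\,\norm{\xi'}=O_P(R)$. \qed

\subsection{Completion of the proof of Theorem \ref{thm:main}}

Put $V_0=\sqrt n+\norm{\theta_0}$. In the notation of Proposition \ref{prop:quad}, $V=O_P(V_0)$ and
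\[
\widehat Q-\norm{\theta_0}^2=2\ip{\theta_0}{z}+\norm{z}^2-n=O_P(V_0).
\]
By \eqref{eq:t} and $R^2=o(n)$, we have $t\le1/2\le1-2/V$ with probability tending to one. Proposition \ref{prop:quad} thus proves \eqref{eq:quad}, except for the upper bound on the event $\{t<4/V\}$. We prove that bound in three steps.

\medskip\noindent\textbf{Step 1: reduction to $\eta$.} By \eqref{eq:draw},
\[
\norm{\theta}^2-\norm{\eta}^2\le2t\norm{\eta}\norm{y-\eta}+2\sqrt t\,|\ip{\eta}{\xi'}|+2t^2\norm{y-\eta}^2+2t\norm{\xi'}^2 .
\]
Here $\norm{y-\eta}=O_P(\sqrt n)$ and $\norm{\eta}/V=O_P(1)$, while $\xi'$ is independent of $(y,\eta,t)$. As $V\ge\sqrt n$, the right side is $O_P(V_0)$ on $\{t<4/V\}$.

\medskip\noindent\textbf{Step 2: the shrinkage due to the slabs.} Condition on $(y,t,M)$. Let $p$ be the posterior density of $x=(\beta_S,\mu_J)\in\bbR^D$, where $D=|S|+|J|$. By \eqref{eq:post} and \eqref{eq:N},
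\[
\Psi:=D+x\cdot\nabla\log p(x)=\sigma_t^{-2}\ip{\eta}{y-\eta}-N .
\]
If $D=0$, then $\Psi=0$. Otherwise $p$ and $\Psi$ are smooth along rays from the origin, and $p$ decays exponentially, because $\norm{\beta}\le\norm{\eta}+\norm{\mu}_1$. Integration by parts in the radial variable gives $\bbE\Psi^2=-\bbE(x\cdot\nabla\Psi)$ under $p$. Direct differentiation shows that $x\cdot\nabla N\le3|S|+\lambda\norm{\mu}_1\le3W$, and so
\[
-x\cdot\nabla\Psi=\sigma_t^{-2}\{2\norm{\eta}^2-\ip\eta y\}+x\cdot\nabla N\le3\norm{\eta}^2+\norm{y}^2+3W .
\]
We have $\norm{\eta}^2\le2\norm{\theta_0}^2+2W$, and $\bbE(W\mid y)\le Cn$ on the event of Lemma \ref{lem:contract}. Averaging over $(t,M)$ gives $\bbE(\Psi^2\mid y)=O_P(V_0^2)$. On $\{t<4/V\}$ we also have $(\sigma_t^2-1)|N|\le CW/V=O_P(\sqrt n)$. Therefore, on that event,
\begin{equation}\label{eq:shrink}
\ip{\eta}{y-\eta}=N+O_P(V_0).
\end{equation}

\medskip\noindent\textbf{Step 3: the shrinkage offsets the fit to the noise.} Since $y-\eta=z-h$,
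\begin{equation}\label{eq:identity}
\norm{\eta}^2-\norm{\theta_0}^2=2\ip{\theta_0}{z}+\{2\ip zh-\norm{h}^2\}-2\ip{\eta}{y-\eta}.
\end{equation}
By Lemma \ref{lem:small}, $S_0=\emptyset$ with probability tending to one, and $\ell|J_0|=O_P(\sqrt n)$. Note that $\ell|J|\le\sqrt\ell\,\norm{\mu}_1+\ell|J_0|$. When $S_0=\emptyset$, each term of the first sum in \eqref{eq:N} is at least $2$. As $\lambda e^{-t}\ge20\sqrt\ell$, it follows that
\[
2N\ge4|S|+38\sqrt\ell\,\norm{\mu}_1-2\ell|J_0| .
\]
On the other hand, Lemma \ref{lem:overfit} gives
\[
2\ip zh-\norm{h}^2\le4|S|+37\sqrt\ell\,\norm{\mu}_1+29\ell|J_0|+20\sqrt n .
\]
Insert these two bounds and \eqref{eq:shrink} into \eqref{eq:identity}. This yields $\norm{\eta}^2-\norm{\theta_0}^2\le O_P(V_0)$ on $\{t<4/V\}$. Together with Step 1, it proves \eqref{eq:quad}.

For the last assertion, write $d=|\norm{\theta}^2-\norm{\theta_0}^2|$. Then $|\norm{\theta}-\norm{\theta_0}|\le\min(\sqrt d,\ d/\norm{\theta_0})$. Use the first bound when $\norm{\theta_0}\le n^{1/4}$ and the second otherwise. \qed

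\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:contract}}

We have $\sum_Me^{-\Delta(M)}=(1+1/n)^n(1+e^{-\ell})^m\le e^{1+\rho^2}$. Define
\[
Z=\sum_M\exp\{\norm{P_Mz}^2/(2a)-A_0\Delta(M)\}.
\]
The function $x\mapsto x^{a^2}$ is subadditive, and $P_M$ has rank at most $|S|+|J|+1$. So \eqref{eq:cond} gives
\[
\bbE Z^{a^2}\le\sum_Me^{-a^2A_0\Delta(M)}(1-a)^{-(|S|+|J|+1)/2}\le(1-a)^{-1/2}e^{1+\rho^2}.
\]
Hence $Z\le e^{C\rho^2}$ with probability at least $1-e^{-\rho^2}$. This implies the first assertion, and we work on this event.

Fix $t$. Let $T$ be the support of $\theta_0$, and put $G=\prod_{j\in T}g_t(\theta_{0j})$. Divide \eqref{eq:post} by $G\phi_{\sigma_t^2}(z)$. The likelihood factor becomes
\begin{equation}\label{eq:lik}
\exp\Big\{\frac{\ip zh-\norm{h}^2/2}{\sigma_t^2}\Big\}\le\exp\Big\{\frac{\norm{P_Mz}^2}{2a}-\frac{1-a}{10}\norm{h}^2\Big\}.
\end{equation}
Uniformly in $t\in[0,1]$,
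\begin{equation}\label{eq:peetre}
g_t(x)/g_t(x')\le8\{1+(x-x')^2\}^3,\qquad1/g_t(x)\le C(1+x^2)^3 .
\end{equation}

To bound the normalizing constant from below, keep only $M=(T,\emptyset)$ and the cube $|\beta_j-\theta_{0j}|\le1/2$, $j\in T$. By symmetry and Jensen's inequality, the likelihood factor integrates to at least $e^{-q/8}$ over this cube. By \eqref{eq:peetre}, the normalizing constant is at least $e^{-Cq\log n}$.

For the numerator, note that $|\beta_j-\theta_{0j}|\le\norm{h}+\norm{\mu}_1\le1+W$. Apply both bounds in \eqref{eq:peetre} to $j\in S\cap T$, and the second to $j\in T\setminus S$. For any $c>0$ this gives
\[
\frac1G\prod_{j\in S}g_t(\beta_j)\le\{C(2+W)\}^{12q}\prod_{j\in S}g_t(\beta_j-\theta_{0j})\le e^{cW+C_cq\log n}\prod_{j\in S}g_t(\beta_j-\theta_{0j}).
\]
The last product is a probability density in $\beta_S$. Choose $c$ with $2c\le(1-a)/10$ and $14c\le A-A_0$. Then
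\[
\int e^{2c\lambda|x|}f_t(x)\,dx\le(1-6c)^{-1}\le e^{12c}.
\]
By \eqref{eq:lik} and $|J|\le\Delta(M)$, the unnormalized integral of $e^{cW}$ is at most
\[
e^{Cq\log n}\sum_M\exp\{\norm{P_Mz}^2/(2a)-(A-14c)\Delta(M)\}\le e^{Cq\log n}Z .
\]
Dividing by the normalizing constant completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:small}}

Let $x$ be one coefficient in \eqref{eq:post}. Put
\[
(l,b,K)=\begin{cases}(\log n,\ 12\sqrt{\log n},\ 3)&\text{if }x=\beta_j,\\ (\ell,\ \sqrt\ell,\ 60\sqrt\ell)&\text{if }x=\mu_k.\end{cases}
\]
Given $y$, $t$ and the other coefficients, the law of $x$ is proportional to
\[
\delta_0+e^{-Al}f(x)\exp\{(Xx-x^2/2)/\sigma_t^2\}\,dx
\]
for some real $X$. Here $f$ is a symmetric density and $\log f$ is $K$-Lipschitz. By symmetry we may assume $X\ge0$. Let $X_0=b+5K+5\sqrt l$, so that $bX_0\le384\,l$ in both cases.

If $X\le X_0$, comparison with the atom shows that $\{0<|x|\le b\}$ has probability at most $e^{-Al+bX_0}\le e^{-2l}$. If $X>X_0$, the normalized continuous part dominates $\mathrm N(X-K\sigma_t^2,\sigma_t^2)$ in likelihood ratio order. The probability is then at most $\exp\{-(X-5K-b)^2/10\}\le e^{-2l}$. Summing over coefficients gives $\bbE(|S_0|\mid y)\le1/n$ and $\bbE(\ell|J_0|\mid y)\le m\ell e^{-2\ell}\le\sqrt n$. \qed

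\subsection*{Proof of Lemma \ref{lem:overfit}}

We describe $S$ by its difference from a set that is determined by a rounded version of $\mu$. Consider triples $(J,\mu',F)$, where $J\subset\{1,\dots,m\}$, $\mu'$ is an integer vector vanishing outside $J$, and $F\subset\{1,\dots,n\}$. To each triple attach
\[
T'=\{j:|(\theta_0-U\mu')_j|>6\sqrt{\log n}\},\qquad M=(S,J)\ \text{ with }\ S=T'\triangle F,
\]
and the cost $\Delta'=(\ell+1)|J|+\norm{\mu'}_1+|F|\log n$. Since $\sum_{i\in\mathbb Z}e^{-|i|}<e$, the sum of $e^{-\Delta'}$ over all triples is at most $e^{1+\sqrt n}$. A $\chi^2_d$ variable exceeds $2d+4x$ with probability at most $e^{-x}$. Hence, with probability at least $1-e^{1-\sqrt n}$, all triples satisfy
\begin{equation}\label{eq:union}
\norm{P_Mz}^2\le2(|S|+|J|+1)+4\Delta'+8\sqrt n .
\end{equation}

Now let $(\beta,\mu)$ have supports $(S,J)$, with $S_0=\emptyset$. As in Maurey's empirical method \cite{P81}, round each $\mu_k$ independently and without bias to a neighboring integer. The $u_k$ are unit vectors, so some outcome $\mu'$ satisfies
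\[
\norm{U(\mu-\mu')}^2\le|J|/4,\qquad\norm{\mu'}_1\le\norm{\mu}_1+|J| .
\]
Take $F=S\triangle T'$. On $F$, the vectors $\beta$ and $\theta_0-U\mu'$ differ by at least $6\sqrt{\log n}$ in each coordinate. Their difference is $h-U(\mu-\mu')$, so
\[
36|F|\log n\le2\norm{h}^2+|J|/2 .
\]
In particular, $8|F|\log n\le\norm{h}^2/2+|J|$. Combining this with \eqref{eq:union},
\[
2\ip zh-\norm{h}^2\le2\norm{P_Mz}^2-\norm{h}^2/2\le4|S|+(8\ell+21)|J|+8\norm{\mu}_1+20\sqrt n .
\]
The lemma follows, since $\ell\ge1$. \qed

\end{document}
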